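# Consistency of SIEVE sampling: counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

SIEVE is a sequential design that repeatedly bisects an edge of a Delaunay triangulation. Its consistency theorem asserts that the Gaussian process posterior variance tends to zero everywhere whenever the unknown function is Lipschitz. We show that this assertion is false, with or without noise, so it cannot be proved at full strength. We then give a short, self-contained proof of a corrected theorem for convex polytopes and continuous, isotropic, decreasing kernels. For the original algorithm, we assume that the weighted responses satisfy a Lipschitz bound. The variance then vanishes uniformly in dimension one, and in any dimension if the samples have an interior limit point. For Matérn kernels, such a limit point is also necessary. If the algorithm is modified to postpone near-duplicate samples, the conclusion holds in every dimension with no assumption on the responses.

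## KEYWORDS

consistency, Delaunay refinement, posterior variance, sequential design

## 1 | INTRODUCTION

When experiments are expensive, a surrogate model is often built from points chosen one at a time. A basic requirement on such a design is that the uncertainty of the surrogate should eventually disappear throughout the domain. Benevento et al.<sup>1</sup> introduced SIEVE, a design that fits no intermediate model, and applied it to engine calibration and robotic exploration. Their Theorem 1, which we call the *published claim*, states that the posterior variance tends to zero at every point, for every Lipschitz function and every isotropic, decreasing kernel.

Two lines of work bear on this claim. The first relates the variance to the positions of the samples. Shekhar and Javidi<sup>2</sup> and Lederer et al.<sup>3</sup> bound it in terms of the number of nearby samples. Vazquez and Bect<sup>4</sup> show that, for Matérn kernels, it cannot vanish at the center of an unsampled ball. They also prove density of a sequential design by showing that its selection criterion vanishes along a convergent subsequence, a strategy that we borrow.

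The second line concerns Delaunay refinement, where packing arguments are standard.<sup>5</sup> Beyhaghi et al.<sup>6</sup> control the large circumspheres that arise near the boundary in Delaunay-based optimization. Rivara and Calderon<sup>7</sup> discuss a looping case of a different midpoint insertion algorithm. Similar phenomena affect SIEVE.

In this paper, we show that **the published claim is false**, and we prove a corrected theorem in its place. The proof uses only one inequality about circumspheres, compactness, and an average of nearby observations. The corrected theorem needs either additional hypotheses or a small change to the algorithm. We know of no earlier analysis of the consistency of SIEVE other than Ref. 1.

Section 2 fixes the notation, and Section 3 describes the two algorithms. Section 4 states the positive results, Section 5 gives the counterexamples, and Section 6 concludes. The main theorem is proved in Appendix A, and a planar supplement in Appendix B.

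## 2 | PROBLEM SETTING

Let $D\subset\mathbb R^d$ be a convex polytope with nonempty interior and diameter $\Delta$. The *sites* sampled up to time $t$ form the set $X_t=\{x_1,\dots,x_t\}$. As in Algorithm 2 of Ref. 1, the first $v$ sites are the vertices of $D$. The responses are $y_i=f(x_i)+\epsilon_i$, with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma\ge0$.

Let $Z$ be a centered Gaussian process with a fixed covariance $K(\|x-x'\|)$, where $K$ is decreasing and continuous at $0$. This continuity is used tacitly in Ref. 1. The posterior variance is the error of the best linear predictor:

$$
\sigma_t^2(r)=\min_{\alpha\in\mathbb R^t}\Big\{\mathbb E\Big(Z(r)-\sum_{i=1}^t\alpha_iZ(x_i)\Big)^2+\sigma^2\|\alpha\|^2\Big\}.\tag{1}
$$

The sites are held fixed in this expectation. Minimizing the quadratic gives the usual matrix formula.

## 3 | SIEVE AND A GUARDED VARIANT

At time $t\ge v$, take any Delaunay triangulation $\mathcal T_t$ of $X_t$. This is a triangulation of $D$ with vertex set $X_t$ in which no site lies strictly inside the circumsphere of a $d$-simplex. Given a weight $\lambda_t\ge0$, the *score* of an edge $x_ix_j$ is

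$$
S^{(t)}_{i,j}=\|x_i-x_j\|+\lambda_t|y_i-y_j|.
$$

SIEVE takes $x_{t+1}$ to be the midpoint of an edge of largest score, with ties broken arbitrarily. Ref. 1 uses $\lambda_t=1$ in its simulations. It also suggests setting $\lambda_t$ equal to the largest ratio $|y_i-y_j|/\|x_i-x_j\|$ over the edges, which we call the *slope rule*.

The *gap* of an edge is the distance from its midpoint to $X_t$. Gaps are positive, so the sites are distinct. However, a long edge can have a tiny gap. The following variant postpones such edges.

---

**ALGORITHM 1** Guarded SIEVE.

**Initialization:** Sample the vertices of $D$ and choose a tolerance $\eta>0$.

**for** $t=v,v+1,\dots$:

- **Guard:** While every edge of $\mathcal T_t$ has gap less than $\eta$, halve $\eta$.
- **Sampling:** Among the edges with gap at least $\eta$, choose one of largest score and sample its midpoint.

---

*Remark 1.* Within a given budget, only finitely many configurations of sites can occur. Hence, for a small enough initial tolerance, the guard never acts within that budget, and the two algorithms coincide there.

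## 4 | THEORETICAL ANALYSIS

### 4.1 | Convergence results

For the original algorithm, we make explicit the bound on which the argument of Ref. 1 relies.

**Assumption 1.** There is a constant $\kappa\ge0$ such that $\lambda_t|y_i-y_j|\le\kappa\|x_i-x_j\|$ for all $t\ge v$ and all $i,j\le t$.

For exact values of an $L$-Lipschitz function and a constant weight $\lambda$, this holds with $\kappa=\lambda L$. For noisy responses, it can be enforced by choosing $\lambda_t$ small enough at each step.

The next lemma shows that a long edge can have a small gap only if the simplices containing it lie close to the boundary.

**Lemma 1.** Suppose a $d$-simplex of $\mathcal T_t$ contains a point at distance $\beta$ from $\partial D$ and has an edge of length $\ell$ and gap $\delta$. Then

$$
\beta\,\ell^2\le 8\Delta^2\delta .
$$

*Proof.* Take that point as the origin. Let $c$ and $R$ be the circumcenter and circumradius. Every site $x$ satisfies $\|x-c\|\ge R\ge\|c\|$, and so $2\langle c,x\rangle\le\|x\|^2\le\Delta^2$. By convexity, $2\langle c,x\rangle\le\Delta^2$ on all of $D$. Since $D$ contains the ball of radius $\beta$ about the origin, $2\beta\|c\|\le\Delta^2$. Together with $R\le\|c\|+\Delta$ and $2\beta\le\Delta$, this gives $\beta R\le\Delta^2$.

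Let $m$ be the midpoint of the edge. No site lies inside the sphere, so $\delta\ge R-\|m-c\|$. By Pythagoras, $\ell^2/4=R^2-\|m-c\|^2\le2R\delta$. Multiplying by $4\beta$ finishes the proof. □

**Theorem 1.** In the setting of Section 2, the sites are dense in $D$ and

$$
\lim_{t\to\infty}\ \sup_{r\in D}\sigma_t^2(r)=0
$$

in each of the following cases.

**(a)** The sites are produced by SIEVE, Assumption 1 holds, and either $d=1$ or the sites have a limit point in the interior of $D$.

**(b)** The sites are produced by guarded SIEVE, with arbitrary responses and weights, in any dimension.

The theorem applies to each individual run, and its proof is in Appendix A. In the plane, a small enough weight guarantees the required limit point, as Appendix B shows.

**Proposition 1.** If $d=2$ and Assumption 1 holds with $\kappa<1$, then the sites produced by SIEVE have an interior limit point. Hence Theorem 1(a) applies.

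### 4.2 | Comparison with the published argument

The argument in Ref. 1 has three steps.

1. It discards $|\epsilon_i-\epsilon_j|$ as having mean zero. The mean is in fact $2\sigma/\sqrt\pi$, and Section 5.2 shows that this term changes the outcome.
2. It asserts that if an edge is never bisected, the competing scores tend to zero. Section 5.1 contradicts this even without noise.
3. It invokes a variance bound from Ref. 3.

Our proof follows no individual edge through successive triangulations, and it replaces the cited variance bound by a one-line average. If the largest score were known to tend to zero, the two displays (A1) and (A2) would be the entire proof. Lemma 1 supplies the geometric step that is missing from Ref. 1.

## 5 | COUNTEREXAMPLES

We use Matérn kernels, the family used in Ref. 1. They are continuous, isotropic, and decreasing. The following lemma and its bump-function argument are due to Vazquez and Bect.<sup>4</sup>

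**Lemma 2.** If $K$ is a Matérn kernel and the sites are not dense in $D$, then $\inf_t\sigma_t^2(r)>0$ for some $r\in D$.

*Proof.* Choose $r\in D$ outside the closure of the sites. Let $\varphi$ be smooth and compactly supported, equal to $1$ at $r$ and to $0$ at every site. Write $\varphi(x)=\int e^{\mathrm i\langle\xi,x\rangle}\hat\varphi(\xi)\,d\xi$. The spectral density $\psi$ of $K$ is positive and $1/\psi$ grows polynomially, so $C=\int|\hat\varphi|^2/\psi$ is finite. For every $\alpha$, Cauchy–Schwarz gives

$$
1=\Big(\varphi(r)-\sum_i\alpha_i\varphi(x_i)\Big)^2\le C\;\mathbb E\Big(Z(r)-\sum_i\alpha_iZ(x_i)\Big)^2 .
$$

Thus $\sigma_t^2(r)\ge1/C$ by (1). □

Dense sites have interior limit points. Therefore, for Matérn kernels and under Assumption 1, Theorem 1(a) covers every run for which the published conclusion is true.

By Lemma 2, each of the following examples refutes the published claim, however ties are broken.

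### 5.1 | Exact responses on the square

Let $D=[0,1]^2$, $\sigma=0$, $\lambda_t=1$, and $f(u,w)=2u(1-u)$. We use only that $f$ vanishes at $A=(0,0)$ and $B=(1,0)$, and that

$$
\min(u,1-u)\le f(u,w)\le\tfrac12 .
$$

Suppose the side $AB$ is an edge, as it is initially. It belongs to a triangle $ABC$ with $C=(u,w)$ and $w>0$. The longer of $AC$ and $BC$ has score strictly greater than

$$
\max(u,1-u)+\min(u,1-u)=1,
$$

which is the score of $AB$. So another edge is bisected. Its midpoint is not on $AB$, which therefore remains an edge.

By induction, every bisected edge $ab$ has score greater than $1$, and hence length greater than $1/2$. Since $a$ and $b$ have nonnegative coordinates, $\|a+b\|/2\ge\|a-b\|/2>1/4$. Thus **no point within distance $1/4$ of $A$, other than $A$, is ever sampled.**

The same proof applies to $f(u,w)=\min(u,1-u)$, for which $\kappa=1$. The threshold in Proposition 1 is therefore sharp.

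### 5.2 | Noisy responses on an interval

Let $D=[0,1]$, let $f$ be any continuous function, and let $\sigma>0$. Use a constant positive weight or the slope rule. We show that, **almost surely, some interval $(0,2^{-k})$ is never sampled.**

No site is repeated, so we may draw independent responses $Y(q)\sim\mathcal N(f(q),\sigma^2)$ in advance for all dyadic $q$. Put $\theta=\sigma/8$.

After $n$ bisections, the partition has $n+1$ intervals. The possible partitions correspond to binary trees with $n$ internal nodes, so there are at most $4^n$ of them. Fix one and reveal its responses from left to right. Each increment has absolute value below $\theta$ with conditional probability at most $2\theta/(\sigma\sqrt{2\pi})<1/8$. Hence the probability that some partition has all its absolute increments below $\theta$ is at most $2^{-n}$.

By Borel–Cantelli, almost surely, at every large time $t$ some edge has $|y_i-y_j|\ge\theta$. Its score exceeds $\lambda_t\theta$. At these times $\lambda_t$ is bounded away from zero, since the slope rule then gives $\lambda_t\ge\theta$.

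Given $Y(0)$, the events $|Y(2^{-k})-Y(0)|<\theta/2$ are independent, and their probabilities have a positive limit. Almost surely, infinitely many occur. Take a sufficiently large such $k$. The interval $[0,2^{-k}]$ can be an edge only after at least $k$ bisections, and its score is then less than $2^{-k}+\lambda_t\theta/2<\lambda_t\theta$. It is never bisected, so its interior is never sampled.

### 5.3 | Constant responses in dimension at least four

No choice of weights rescues the claim in general. Let $d\ge4$, $f=0$, and $\sigma=0$, so that SIEVE bisects a longest edge whatever $\lambda_t$ is.

Use coordinates $(u,w,s)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. Let $w_1,\dots,w_{d-1}$ form a regular simplex centered at $0$ with $\|w_k\|^2=16/3$. Its squared side is $\frac{32(d-1)}{3(d-2)}\le16$. Put

$$
A_\pm=(\pm3,0,0),\qquad P_k=(0,w_k,0),\qquad Q_n=((-1)^n,0,2^{-n}),
$$

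and let $D$ have vertices $A_\pm$, the $P_k$, and $Q_0$. We show that **the new sites are exactly $Q_1,Q_2,\dots$**, so the design is not dense.

Suppose this holds up to $Q_n$. Reflecting $u$ if necessary, write $Q_n=(1,0,h)$. Choose $\tau>0$ with $h^2+\tau h=3$, and set

$$
g(u,w,s)=(u+3)\big(u-\tfrac74\big)+\|w\|^2+s^2+\tau s .
$$

Then $g(A_-)=g(Q_n)=0$, while $g$ is positive at the other sites. Indeed, $g(A_+)=15/2$ and $g(P_k)=1/12$. For $j<n$, the point $Q_j$ has $s\ge2h$, so $g(Q_j)\ge-11/2+6$.

Take a Delaunay simplex containing the midpoint $m$ of $A_-Q_n$, with circumcenter $c$ and circumradius $R$. The affine function $g(x)-\|x-c\|^2+R^2$ is nonpositive at $A_-$ and $Q_n$, hence at $m$. It equals $g$ at the vertices of the simplex. So $m$ is a convex combination of vertices at which $g=0$. Therefore $A_-Q_n$ is an edge, and its length exceeds $4$.

The only other pairs more than $4$ apart are $A_-A_+$ and the pairs joining $Q_j$, $j<n$, to the farther of $A_\pm$. The latter are not edges, because their midpoints $Q_{j+1}$ are sites. A sphere through $A_-$ and $A_+$ with center $c'$ has squared radius $9+\|c'\|^2$, whereas the average of $\|P_k-c'\|^2$ is $16/3+\|c'\|^2$. It therefore encloses some $P_k$, and $A_-A_+$ is not an edge either.

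Thus SIEVE bisects $A_-Q_n$, whose midpoint is $Q_{n+1}$.

## 6 | CONCLUSIONS

The published consistency claim fails for two separate reasons. Noise can keep an interval from ever being selected, and samples can accumulate only at the boundary. Under Assumption 1, the second is the only obstruction, and it cannot occur when $d=1$, or when $d=2$ and $\kappa<1$. Postponing near-duplicate samples removes both obstructions in every dimension.

These results concern the limiting posterior variance for a fixed kernel. They do not address the posterior mean or the finite-budget experiments of Ref. 1. We have not determined whether a small $\kappa$ suffices for the original algorithm when $d=3$.

## APPENDIX A: PROOF OF THEOREM 1

We first reduce the theorem to density, using an elementary form of the local bounds in Refs. 2 and 3.

**Lemma A.1.** If the sites are dense in $D$, then $\sup_{r\in D}\sigma_t^2(r)\to0$.

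*Proof.* Fix $n\ge1$ and $\rho>0$. By density and compactness, for large $t$ every $r\in D$ has $n$ sites of $X_t$ within distance $\rho$. Give each of these weight $1/n$ in (1). Since $\mathbb E(Z(r)-Z(x))^2=2K(0)-2K(\|r-x\|)$, convexity of the square yields

$$
\sigma_t^2(r)\le2\big(K(0)-K(\rho)\big)+\sigma^2/n.\tag{A1}
$$

The right side tends to zero as $n\to\infty$ and $\rho\to0$. □

*Proof of Theorem 1(a).* Let $\ell_t$ and $\delta_t=\operatorname{dist}(x_{t+1},X_t)$ be the length and gap of the edge bisected at time $t$. Every $r\in D$ lies in a simplex, whose diameter is the length of an edge. Hence

$$
\operatorname{dist}(r,X_t)\le\max_{\text{edges}}S^{(t)}_{i,j}\le(1+\kappa)\ell_t.\tag{A2}
$$

So it suffices to show that $\inf_t\ell_t=0$. Along any convergent subsequence of $(x_{t+1})$, we have $\delta_t\to0$. If $d=1$, then $\ell_t=2\delta_t$ and we are done. Otherwise, choose a subsequence with an interior limit. Lemma 1, applied at the point $x_{t+1}$, gives $\ell_t\to0$ along it. □

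*Proof of Theorem 1(b).* A bounded set contains no infinite $\eta$-separated sequence, so the tolerance is halved infinitely often. Thus, for arbitrarily small $\eta$, there is a time $t$ at which all gaps are below $\eta$. For an interior point $r$, apply Lemma 1 to the longest edge of a simplex containing $r$:

$$
\operatorname{dist}(r,X_t)^2\le\frac{8\Delta^2\eta}{\operatorname{dist}(r,\partial D)} .
$$

The closure of the sites therefore contains the interior of $D$, and hence all of $D$. □

## APPENDIX B: PROOF OF PROPOSITION 1

Suppose that all limit points lie on $\partial D$. Then the sites are not dense, so (A2) gives $\ell_t\ge\rho$ for some $\rho>0$ and all $t$. A new boundary site arises only by halving a boundary edge of length at least $\rho$, which can happen only finitely often. The boundary edges are thus eventually fixed. Call them *final*.

Let $m$ be any limit point. Along a subsequence, the bisected edges $a_tb_t$ converge to a segment $ab$ with midpoint $m$ and length at least $\rho$. Since $m\in\partial D$, this segment lies in a side of $D$.

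*No site lies strictly between $a$ and $b$.* Suppose $p$ does, and let $q$ be a vertex of $D$ off that side. The line through $p$ and $q$ meets $D$ exactly in the segment $pq$, and it separates $a$ from $b$. So for large $t$ in the subsequence, $a_tb_t$ crosses $pq$ at a point $z_t\to p$. Some circle through $a_t$ and $b_t$ has neither $p$ nor $q$ strictly inside. The intersecting chords theorem then gives

$$
\|z_t-a_t\|\,\|z_t-b_t\|\le\|z_t-p\|\,\|z_t-q\| .
$$

The left side has a positive limit and the right side tends to zero, which is impossible.

*The segment $ab$ is a final edge.* By the previous step, it lies in a final edge $AB$, say in the order $A,a,b,B$. The edge $a_tb_t$ scores at least as much as $AB$. By Assumption 1 and the triangle inequality for the responses,

$$
\|A-B\|-\|a_t-b_t\|\le\kappa\big(\|A-a_t\|+\|B-b_t\|\big).
$$

The left side tends to $\|A-a\|+\|B-b\|$. Since $\kappa<1$, we get $a=A$ and $b=B$.

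Every limit point is therefore the midpoint of a final edge, and in particular is not a site. So $A$ and $B$ are not limit points, and the convergence $a_t\to A$, $b_t\to B$ forces $a_t=A$ and $b_t=B$ for large $t$ in the subsequence. Then a final edge is bisected, a contradiction. □
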